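# Minimax Rates for Counterfactual Distributions in Sparse Quantile Regression without a Propensity Score Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributions of two potential outcomes, and the quantile treatment effect curve that compares them, in an unconfounded observational study with $p$ covariates. The outcomes are conditionally continuous and every conditional quantile is an $s$-sparse linear function. The propensity score is only assumed to satisfy overlap. For $s\ge 3$, $s\log p=o(n)$ and $p\ge (ns)^{1+\epsilon}$, we prove that the minimax rate in Kolmogorov distance is $n^{-1/2}+(s\log p/n)^{3/4}$. If sparse linear forms of the covariates are sub-Gaussian, and quantile spacings are comparable across individuals and nearby levels, the rate becomes $n^{-1/2}+s\log p/n$, up to a factor $(\log n)^{3/2}$. Neither result needs smooth densities. One estimator attains both upper bounds by balancing differences between rank-score fits at all dyadic scales. When its bias bound is $o(n^{-1/2})$, a suitable sample split yields uniform confidence bands and an asymptotic covariance no larger than that of the oracle inverse-propensity-augmented estimator. The estimator has exponential running time.

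## 1 Introduction

### 1.1 Motivation

A treatment can change the tails of an outcome distribution while leaving its mean almost unchanged. Such changes are summarized by the quantile treatment effect (QTE) curve
$$\alpha(\tau)=Q_1(\tau)-Q_0(\tau),$$
where $Q_d$ is the quantile function of the counterfactual distribution $F_d$ of the outcome under treatment $d$. A standard way to estimate $F_d$ is to fit conditional quantile regressions, invert them, and average over the covariates (Machado and Mata, 2005; Chernozhukov, Fernández-Val and Melly, 2013). In high dimensions the fits must be regularized, and the usual corrections for the resulting bias need a consistent estimate of the propensity score.

For mean effects, Athey, Imbens and Wager (2018) showed that such an estimate is unnecessary. Overlap and a sparse linear outcome model give root-$n$ inference when $s\log p=o(\sqrt n)$. Giessing and Wang (2023) developed propensity-free balancing for sparse quantile regression. Their target is the conditional effect $z'\theta_1(\tau)-z'\theta_0(\tau)$ at one covariate profile $z$.

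We ask whether their model, imposed at all quantile levels, also gives root-$n$ inference on the distribution of outcomes in a population or subpopulation. The difficulty is that
$$F_d(y\mid x)=\int_0^1\mathbf 1\{x'\theta_d(u)\le y\}\,du$$
is nonlinear in $x$ and depends on a whole curve of coefficient vectors, whose support may change with $u$. Weights that balance the covariates need not balance this function.

### 1.2 Contribution and outline of the paper

Throughout, we assume unconfoundedness, overlap, conditionally continuous outcomes and a correct model for the conditional quantiles.

- *Statistical methodology:* We construct a single weight function per treatment arm that debiases the entire counterfactual distribution. It uses no density estimate, no inverse Hessian and no propensity model. Its running time is exponential (Section 3).

- *Statistical theory:* We obtain the following rates for the sparse linear model when $s\ge3$, $s\log p=o(n)$ and $p\ge(ns)^{1+\epsilon}$ (Section 4).

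| Further assumptions | Minimax rate for $F_d$ | Root-$n$ threshold for $s\log p$ |
|---|---|---|
| None | $n^{-1/2}+(s\log p/n)^{3/4}$ | $n^{1/3}$ |
| Sub-Gaussian design, comparable spacings | $n^{-1/2}+s\log p/n$, up to $(\log n)^{3/2}$ | $n^{1/2}$, up to $(\log n)^{3/2}$ |

- *Technical results:* We show that a coarse grid of conditional quantile curves, together with the data, determines the remaining curves much more accurately than the data alone. Since there are few possible grids, we can balance over all of them. The upper bound in the first row extends to every quantile model with a bounded number of sign patterns (Supplementary Materials).

### 1.3 Prior and related work

Firpo (2007) estimates the QTE efficiently by inverse propensity weighting. Belloni, Chernozhukov, Fernández-Val and Hansen (2017) and Kallus, Mao and Uehara (2024) allow high-dimensional controls, but require convergence rates for the estimated propensity score. Su and Wang (2022) avoid a propensity model for a marginal quantile by assuming a parametric index model for the conditional distribution. In our model the conditional distribution is infinite-dimensional even for fixed $p$.

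Giessing and Wang (2023) assume three bounded derivatives of the conditional quantile function and an approximately sparse solution of a dual program. Sun and Xia (2025) treat general profiles $z$ under twice differentiable densities. Our estimand differs from theirs, and we make no claim about effects at a single profile.

The closest general method is that of Hirshberg and Wager (2021), who balance over a class containing the error of a pilot regression. We use their augmented form. The new ingredient is the data-dependent hierarchy of functions that we balance.

Three further ideas are borrowed. Our fitting criterion is a normalized form of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020). The weights come from defensive forecasting (Vovk, Takemura and Shafer, 2005). The lower bounds perturb the propensity score and the outcome model together, as in Robins et al. (2009), using sparse mixtures as in Cai and Guo (2017).

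## 2 Causal framework and identification

We observe $n$ independent copies of $(Y,D,X)$, where $D\in\{0,1\}$ and $Y=DY_1+(1-D)Y_0$. Write $e_d(x)=\mathbb P(D=d\mid X=x)$. Let $F_d(y\mid x)$ and $Q_d(u;x)$ be the conditional distribution and quantile functions of $Y_d$. Statements about all $x$ refer to the support of $X$.

**Condition 1 (Unconfoundedness and overlap).** $(Y_0,Y_1)$ is independent of $D$ given $X$, and $e_0(x)\wedge e_1(x)\ge\eta$ for a known $\eta>0$.

Under this condition $F_d(y)=\mathbb E[F_d(y\mid X)]$ is identified.

**Definition 1.** Let $V\ge\log n$. A class $\mathcal Q$ of real functions of $x$ has *complexity at most $V$* if it contains the constants and, for any $n^2$ pairs $(x_i,y_i)$, the vector
$$\big(\operatorname{sign}(q(x_i)-\tilde q(x_i)-y_i)\big)_{i\le n^2}\in\{-1,0,1\}^{n^2}$$
takes at most $e^V$ values as $q,\tilde q$ range over $\mathcal Q$.

**Condition 2 (Quantile regression model).** For both arms, $F_d(\cdot\mid x)$ is continuous and $Q_d(u;\cdot)\in\mathcal Q$ for every $u\in(0,1)$. The class $\mathcal Q$ is known and has complexity at most $V$.

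Our main case is
$$\mathcal Q_s=\{x\mapsto x'\theta:\ \theta\in\mathbb R^p,\ \|\theta\|_0\le s\},$$
where the first coordinate of $x$ is one. On $\mathbb R^{2s}$, a collection of $n^2$ affine functions has at most $(2n^2+1)^{2s}$ sign patterns. For $\mathcal Q_s$ we therefore take $V=2s\log(3n^2p)$, which is of order $s\log p$ when $p\ge n$.

## 3 Methodology

### 3.1 The multiscale rank-score balancing procedure

Split the sample into folds $I_1,I_2,I_3$ of sizes $m,m$ and $N=n-2m$. Assume $\delta^2:=V/m\le1/4$, and set
$$h_k=2^{-k},\qquad k_*=\lfloor\log_2\delta^{-2}\rfloor,\qquad h_*=h_{k_*},\qquad \mathcal U=\{(l-\tfrac12)h_*:1\le l\le 2^{k_*}\}.$$
Then $\delta^2\le h_*<2\delta^2\le\delta$. We describe the procedure for one arm $d$ and write $A=\mathbf 1\{D=d\}$. The empirical measure of $I_1$ is $\mathbb P_m$, and "med" denotes the median of three numbers.

**Step 1.** Let $\mathcal Y=\{Y_i:i\in I_1,A_i=1\}$. Form $\mathcal N\subset\mathcal Q$ by choosing one representative for each possible array
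$$\big(\operatorname{sign}(q(X_i)-y)\big)_{i\in I_1,\,y\in\mathcal Y}.$$
Thus $|\mathcal N|\le e^V$. A *code of depth $k$* is a list $c=(c_1,\dots,c_{2^k-1})$ of elements of $\mathcal N$, completed by $c_0=-\infty$ and $c_{2^k}=+\infty$. It represents a guess of the quantile curves at the levels $jh_k$. Its *parent* $c^-$ consists of its even-numbered entries. The unique code of depth zero is denoted by $\varnothing$.

**Step 2.** Take a code $c$ of depth $k\le k_*$ and a level $u\in\mathcal U$. Choose $j$ with $a=(j-1)h_k<u<b=jh_k$, and put
$$\varrho=(u-a)\wedge(b-u),\qquad S=\{i\in I_1:A_i=1,\ c_{j-1}(X_i)<Y_i\le c_j(X_i)\}.$$
Let $\mathcal B$ be the class of sets $\{x:q(x)>\tilde q(x)\}$ with $q,\tilde q\in\mathcal Q$. Define the rank-score sums
$$\widehat\Gamma(q,B)=\frac1m\sum_{i\in S}\mathbf 1_B(X_i)\Big(\mathbf 1\{Y_i\le q(X_i)\}-\frac{u-a}{b-a}\Big)$$
and the fit
$$\hat q_u\in\arg\min_{q\in\mathcal Q}\ \max_{B\in\mathcal B}\ \frac{|\widehat\Gamma(q,B)|}{\sqrt{\varrho\,\mathbb P_m(B)}+\delta}.\tag{1}$$
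The criterion takes finitely many values, so a minimizer exists. The code yields the conditional distribution function
$$\widehat F^c(y\mid x)=h_*\sum_{u\in\mathcal U}\mathbf 1\big\{\operatorname{med}\big(c_{j-1}(x),\hat q_u(x),c_j(x)\big)\le y\big\},$$
where $j$ depends on $u$ as above. We call $\widehat F^\varnothing$ the *pilot*.

**Step 3.** We use test functions $f(x,w)$, defined for $w\in[1,1/\eta]$ and bounded by $b_f$. For $1\le k\le k_*$, the family $\mathcal F_k$ consists of
$$f(x,w)=\operatorname{med}\big(-12h_k,\ \widehat F^c(y\mid x)-\widehat F^{c^-}(y\mid x),\ 12h_k\big),\qquad b_f=12h_k,$$
indexed by codes $c$ of depth $k$ and $y\in\mathcal Y$. These do not depend on $w$. The family $\mathcal F_0$ consists of $f(x,w)=w\,\phi_{y,\tilde y}(x)$, with $b_f=1/\eta$, where
$$\phi_{y,\tilde y}(x)=\widehat F^\varnothing(y\wedge\tilde y\mid x)-\widehat F^\varnothing(y\mid x)\widehat F^\varnothing(\tilde y\mid x),\qquad y,\tilde y\in\mathcal Y.$$
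For $f\in\mathcal F_k$ let
$$\Lambda_f=\{\pm2^{-j}\eta/b_f:1\le j\le n\},\qquad \pi_f=\{2n(k_*+1)|\mathcal F_k|\}^{-1}.$$

Number the observations in $I_2$ by $t=1,\dots,m$ and start from $W_0(f,\lambda)=1$. At time $t$ form
$$g_t(x,w)=\sum_f\sum_{\lambda\in\Lambda_f}\pi_fW_{t-1}(f,\lambda)\,\lambda f(x,w),$$
which is affine in $w$. Set $w_t(x)=1$ if $g_t(x,1)\ge0$. Otherwise set $w_t(x)=1/\eta$ if $g_t(x,1/\eta)\le0$. In the remaining case let $w_t(x)$ be the zero of $g_t(x,\cdot)$. Then update
$$W_t(f,\lambda)=W_{t-1}(f,\lambda)\{1+\lambda Z_t(f)\},\qquad Z_t(f)=\{A_tw_t(X_t)-1\}f(X_t,w_t(X_t)).$$
The final weight function is $\widehat w=m^{-1}\sum_tw_t$.

**Step 4.** Let $\lfloor y\rfloor$ be the largest element of $\mathcal Y\cup\{-\infty\}$ not exceeding $y$. Define
$$\psi_{d,y}=\widehat F^\varnothing(\lfloor y\rfloor\mid X)+A\,\widehat w(X)\big(\mathbf 1\{Y\le\lfloor y\rfloor\}-\widehat F^\varnothing(\lfloor y\rfloor\mid X)\big).$$
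The estimators are
$$\widehat F_d(y)=\frac1N\sum_{i\in I_3}\psi_{d,y}(Y_i,D_i,X_i),\qquad \widehat Q_d(\tau)=\inf\{y:\widehat F_d(y)\ge\tau\},\qquad \widehat\alpha=\widehat Q_1-\widehat Q_0.$$

### 3.2 Heuristic explanation

Suppose we were told the true quantile curves at levels spaced $h$ apart. About $mh$ observations lie between two neighboring curves. Their ranks are uniform and independent of $X$, so they form a new quantile regression problem. For a regular design, this problem locates the intermediate curves with an error of about
$$h\sqrt{V/(mh)}=\delta\sqrt h$$
on the probability scale.

We do not know the true curves, but there are only about $e^{V/h}$ codes at this spacing. We can balance all of them with relative error $\delta/\sqrt h$. The product of the two errors is $\delta^2$ at every scale, and there are only logarithmically many scales.

For an arbitrary design, the error at level $u$ can concentrate on those $x$ for which $F_d(y\mid x)$ is close to $u$. The scale $h=\delta$ then dominates and contributes $\delta^{3/2}$. Theorem 2 shows that this loss is unavoidable.

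## 4 Theoretical analysis

### 4.1 Regularity conditions

The following condition is needed only for the faster rate.

**Condition 3 (Regular design and comparable spacings).** We have $\mathcal Q=\mathcal Q_s$, and for some $K\ge1$:

(i) $\|X'v\|_{\psi_2}\le K(\mathbb E[(X'v)^2])^{1/2}$ whenever $\|v\|_0\le2s$.

(ii) For each arm there is a function $g:(0,1)\to(0,\infty)$ such that, for all $x$ and all $|\tilde u-u|\le\frac12\min(u,1-u)$,
$$K^{-1}g(u)|\tilde u-u|\le|Q_d(\tilde u;x)-Q_d(u;x)|\le Kg(u)|\tilde u-u|.$$

The procedure uses neither $K$ nor $g$.

### 4.2 Examples

**Example 1 (Location-scale models).** Let $Y_d=X'\beta_d+(X'\gamma_d)\xi$, with $\xi$ independent of $X$ and $X'\gamma_d$ between two positive constants. Condition 3(ii) holds for normal, logistic and Student errors. It also holds for errors supported on an interval with density bounded above and away from zero. That density may be discontinuous.

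**Example 2 (Nonlinear quantile models).** A ReLU architecture with $W$ parameters and $L$ layers has $V=O(WL\log W\log n)$, by Bartlett et al. (2019) and Sauer's lemma. All upper bounds below that do not invoke Condition 3 apply if the architecture represents each conditional quantile.

### 4.3 Minimax rates

Constants depend only on $\eta$, and also on $K$ when Condition 3 is assumed.

**Theorem 1 (Upper bounds).** *Suppose that Conditions 1 and 2 hold, $m=\lfloor n/3\rfloor$ and $V\le m/4$. Then, for both arms,*
$$\mathbb E\|\widehat F_d-F_d\|_\infty\le C\big\{n^{-1/2}+(V/n)^{3/4}\big\}.$$
*If Condition 3 also holds, the same estimator satisfies*
$$\mathbb E\|\widehat F_d-F_d\|_\infty\le C\big\{n^{-1/2}+(V/n)(\log n)^{3/2}\big\}.$$
*Suppose in addition that the applicable bound tends to zero, and that $Q_0,Q_1$ are uniformly Lipschitz on a fixed neighborhood of a compact set $\mathcal T\subset(0,1)$. Then $\sup_{\tau\in\mathcal T}|\widehat\alpha(\tau)-\alpha(\tau)|$ obeys that bound in probability.*

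Let $\mathcal P_1$ be the set of laws satisfying Conditions 1 and 2 with $\mathcal Q=\mathcal Q_s$. Let $\mathcal P_2\subset\mathcal P_1$ consist of those that also satisfy Condition 3.

**Theorem 2 (Lower bounds).** *Fix $\epsilon>0$, $\eta\le1/4$ and $K$ larger than an absolute constant. Suppose that $s\ge3$ and $s\log p=o(n)$. There is $c=c(\epsilon)>0$ such that the following hold for all large $n$.*

*(i) If $p\ge(ns)^{1+\epsilon}$, then*
$$\inf_{\widetilde F}\sup_{P\in\mathcal P_1}P\Big(|\widetilde F-F_1(0)|\ge c\big\{n^{-1/2}+(s\log p/n)^{3/4}\big\}\Big)\ge\tfrac14.$$

*(ii) If $p\ge n\vee s^{2+\epsilon}$, then*
$$\inf_{\widetilde F}\sup_{P\in\mathcal P_2}P\Big(|\widetilde F-F_1(0)|\ge c\big\{n^{-1/2}+s\log p/n\big\}\Big)\ge\tfrac14.$$

*The same bounds hold for estimating $\alpha(1/2)$. They remain true if the law of $X$ is known and $Q_0,Q_1$ are Lipschitz on $[0.45,0.55]$ with a sufficiently large absolute constant.*

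Under the assumptions of part (i), uniform root-$n$ estimation over $\mathcal P_1$ is therefore possible if and only if $s\log p=O(n^{1/3})$. Over $\mathcal P_2$, the whole distribution can be estimated at the root-$n$ rate under the sparsity that Athey, Imbens and Wager require for a mean, up to $(\log n)^{3/2}$.

### 4.4 Gaussian approximation and confidence bands

Set $r_m=\delta^{3/2}$ in general. Under Condition 3 one may instead take $r_m=\delta^2(\log n)^{3/2}$. Let
$$\psi^*_{d,y}=F_d(y\mid X)+\frac{\mathbf 1\{D=d\}}{e_d(X)}\big(\mathbf 1\{Y\le y\}-F_d(y\mid X)\big).$$
This is the score of the oracle augmented estimator, which knows both the propensity score and the outcome model. After centering it is the efficient influence function in the nonparametric model (Hahn, 1998; Firpo, 2007).

Given the first two folds, let $\mathbb G_n$ be the centered Gaussian process indexed by $(d,y)$ with the covariance of $\psi_{d,y}$. With independent standard normal multipliers $\xi_i$, define
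$$\mathbb G_n^*(d,y)=N^{-1/2}\sum_{i\in I_3}\xi_i\big\{\psi_{d,y}(Y_i,D_i,X_i)-\widehat F_d(y)\big\}.$$

**Theorem 3 (Gaussian approximation).** *Consider any sequence of laws satisfying Conditions 1 and 2, and Condition 3 if the second choice of $r_m$ is used, with fixed constants. Suppose that $m=o(n)$ and $\sqrt n\,r_m\to0$.*

*(i) The law of $\sqrt N(\widehat F_d(y)-F_d(y))_{d,y}$ given the first two folds, and the law of $\mathbb G_n^*$ given all the data, are both within $o_p(1)$ of the law of $\mathbb G_n$. Distance is measured in the bounded Lipschitz metric on $\ell^\infty(\{0,1\}\times\mathbb R)$.*

*(ii) Uniformly over signed measures $\nu$ on $\{0,1\}\times\mathbb R$ of total variation at most one,*
$$\operatorname{Var}\Big(\int\mathbb G_n\,d\nu\ \Big|\ I_1,I_2\Big)\le\operatorname{Var}\Big(\int\psi^*\,d\nu\Big)+o_p(1).$$

*(iii) Fix $\beta\in(0,1)$ and $\varepsilon>0$. Let $\hat c$ be the conditional $(1-\beta)$-quantile of $\|\mathbb G_n^*\|_\infty$, and put $t_n=(\hat c+\varepsilon)/\sqrt N$. With probability at least $1-\beta-o(1)$, we have $\max_d\|\widehat F_d-F_d\|_\infty\le t_n$ and, for all $\tau\in(0,1)$,*
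$$\widehat Q_1(\tau-t_n)-\widehat Q_0(\tau+t_n)\le\alpha(\tau)\le\widehat Q_1(\tau+t_n)-\widehat Q_0(\tau-t_n).$$

A suitable $m$ exists whenever $V=o(n^{1/3})$. Under Condition 3 it exists whenever $V(\log n)^{3/2}=o(\sqrt n)$. Theorems 1 and 3 rest on the following representation.

**Lemma 1 (Bahadur-type representation).** *Suppose that Conditions 1 and 2 hold, and Condition 3 if the second choice of $r_m$ is used. For each arm, with probability at least $1-4/n$ over the first two folds,*
$$\widehat F_d(y)-F_d(y)=\frac1N\sum_{i\in I_3}\big\{\psi_{d,y}(Y_i,D_i,X_i)-\mathbb E[\psi_{d,y}\mid I_1,I_2]\big\}+R_d(y),$$
*where $\|R_d\|_\infty\le Cr_m$.*

## 5 Discussion

Under overlap and continuity, a sparse model for the conditional quantiles can replace a propensity model in distributional causal inference, and no smoothness of the densities is needed. The two rates show that the difficulty depends on the design. The hard laws in Theorem 2(i) have bounded covariates and conditional densities between $2/3$ and $2$ on their supports, but most covariates vanish outside small subgroups.

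Two questions remain open. First, we do not know what rates are attainable in polynomial time. Second, the bounds under Condition 3 differ by a factor $(\log n)^{3/2}$ in the second term.

---

# Supplementary Materials

## A Notation and overview of technical results

We fix an arm and drop $d$. Expectations of fitted functions refer to a fresh observation, with the first two folds held fixed. The norm in $L_r(P_X)$ is $\|\cdot\|_r$, and $\lesssim$ hides constants as in Section 4.3. We adopt the usual measurability conventions for suprema and selections.

Write $q_u=Q_d(u;\cdot)$, with $q_0=-\infty$ and $q_1=+\infty$. By continuity, $F(q_u(x)\mid x)=u$.

The *true code* $c^k$ consists of the representatives in $\mathcal N$ of the curves $q_{jh_k}$. Its parent is $c^{k-1}$. For this code, the set $S$ in Step 2 is exactly
$$\{i\in I_1:A_i=1,\ q_a(X_i)<Y_i\le q_b(X_i)\}.$$
From now on $\hat q_u$ denotes the fit (1) under $c^k$, with $a,b,\varrho$ as in Step 2. Define
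$$F^{(k)}(y\mid x)=h_*\sum_{u\in\mathcal U}\mathbf 1\big\{\operatorname{med}\big(q_a(x),\hat q_u(x),q_b(x)\big)\le y\big\}.$$
Note that $F^{(0)}=\widehat F^\varnothing$.

Let $\mathcal E$ be the class of Boolean combinations of at most five events of the forms $\{A=1\}$, $\{Y\le q(X)\}$ and $\{q(X)>\tilde q(X)\}$, where $q,\tilde q\in\mathcal Q$. The next three lemmas assume Conditions 1 and 2.

**Lemma 2 (Fits between true quantile curves).** *There is an event $\Omega$, determined by the first fold and of probability at least $1-2/n$, on which the following hold.*

*(i) Every $E\in\mathcal E$ with $\mathbb P_m(E)=0$ has $\mathbb P(E)\lesssim\delta^2$.*

*(ii) For all $k\le k_*$, $u\in\mathcal U$ and $0<t<b-u$,*
$$\mathbb P\{\hat q_u(X)>q_{u+t}(X)\}\lesssim\delta^2(\varrho+t)/t^2.$$
*The same bound holds for $\mathbb P\{\hat q_u(X)<q_{u-t}(X)\}$ when $0<t<u-a$.*

**Lemma 3 (Accuracy of the true code).** *On $\Omega$, let $k\le k_*$, $y\in\mathcal Y$ and $\Delta_k=F^{(k)}(y\mid\cdot)-F(y\mid\cdot)$. Then:*

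*(i) $\|\widehat F^{c^k}(y\mid\cdot)-F^{(k)}(y\mid\cdot)\|_1\lesssim\delta^2$.*

*(ii) $|\Delta_k|\le4h_k$.*

*(iii) If $h_k\ge\delta$, then $\|\Delta_k\|_2\lesssim(\delta^2h_k)^{1/3}$.*

*(iv) Under Condition 3, $\|\Delta_k\|_2\lesssim\delta\sqrt{h_k\log n}$.*

**Lemma 4 (Population balance).** *Given the first fold, with probability at least $1-2/n$,*
$$|\mathbb E[(e\widehat w-1)f]|\lesssim\delta h_k^{-1/2}\|f\|_2+\delta^2\qquad\text{for all }f\in\mathcal F_k,\ 1\le k\le k_*,\tag{2}$$
$$\Big|\frac1m\sum_{t=1}^m\mathbb E[(ew_t-1)w_t\phi_{y,\tilde y}]\Big|\lesssim\delta\qquad\text{for all }y,\tilde y\in\mathcal Y.\tag{3}$$

## B Proofs of the results in the main text

**Proof of Lemma 1.** Work on the events of Lemmas 2 and 4. The event $\{A=1,\lfloor y\rfloor<Y\le y\}$ contains no first-fold observation. Lemma 2(i) and overlap give
$$\sup_y\{F(y)-F(\lfloor y\rfloor)\}\lesssim\delta^2.\tag{4}$$
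It therefore suffices to consider $y\in\mathcal Y$. For such $y$,
$$\mathbb E\psi_y-F(y)=-\mathbb E[(e\widehat w-1)\Delta_0],\qquad -\Delta_0=-\Delta_{k_*}+\sum_{k=1}^{k_*}(\Delta_k-\Delta_{k-1}).$$

Let $f_k\in\mathcal F_k$ be the test function indexed by $(c^k,y)$, and put $f_k^\circ=\Delta_k-\Delta_{k-1}$. Lemma 3(ii) gives $|f_k^\circ|\le12h_k$. Truncation is a contraction, so Lemma 3(i) gives $\|f_k-f_k^\circ\|_1\lesssim\delta^2$. Since $|f_k-f_k^\circ|\le24h_k$, we also have $\|f_k-f_k^\circ\|_2\lesssim\delta\sqrt{h_k}$.

Apply (2) to $f_k$ and use $|e\widehat w-1|\le1/\eta$ on the difference. This yields
$$|\mathbb E[(e\widehat w-1)f_k^\circ]|\lesssim\delta h_k^{-1/2}\big(\|\Delta_k\|_2+\|\Delta_{k-1}\|_2\big)+\delta^2.$$
Moreover, $|\Delta_{k_*}|\le8\delta^2$. Hence
$$|\mathbb E\psi_y-F(y)|\lesssim k_*\delta^2+\sum_{k=0}^{k_*}\delta h_k^{-1/2}\|\Delta_k\|_2.\tag{5}$$
By Lemma 3(ii) and (iii), the right side is at most a constant times
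$$\delta^2\log(1/\delta)+\sum_{h_k\ge\delta}\delta^{5/3}h_k^{-1/6}+\sum_{h_k<\delta}\delta h_k^{1/2}\lesssim\delta^{3/2}.$$
Under Condition 3, each term of the sum in (5) is $O(\delta^2\sqrt{\log n})$ by Lemma 3(iv), and $k_*\le\log_2n$. ∎

**Proof of Theorem 1.** Write $\psi_y=\psi_y^+-\psi_y^-$, where $\psi_y^-=A\widehat w\widehat F^\varnothing(\lfloor y\rfloor\mid X)$. Both parts are nondecreasing in $y$ and take values in $[0,2/\eta]$. For any probability measure $R$ and $y\le\tilde y$,
$$\int(\psi_{\tilde y}-\psi_y)^2\,dR\lesssim\int(\psi^+_{\tilde y}+\psi^-_{\tilde y})\,dR-\int(\psi^+_y+\psi^-_y)\,dR.$$
Thus the $L_2(R)$ covering numbers of $\{\psi_y\}$ at radius $\sigma$ are $O(\sigma^{-2})$, uniformly in $R$ and in the first two folds.

We use the following case of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1). Consider a uniformly bounded class with polynomial uniform covering numbers and second moments at most $\sigma^2$. The expected supremum of its $\sqrt N$-scaled empirical process is at most a constant times
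$$\sigma\sqrt{\log(C/\sigma)}+N^{-1/2}\log(C/\sigma).\tag{6}$$
Taking $\sigma$ constant, the leading term in Lemma 1 has expected supremum $O(N^{-1/2})$. The estimator is bounded, so the exceptional event contributes $O(1/n)$. This proves the two displayed bounds.

Finally, $\|\widehat F_d-F_d\|_\infty\le t$ implies $Q_d(\tau-t)\le\widehat Q_d(\tau)\le Q_d(\tau+t)$. This proves the statement about $\alpha$. ∎

**Proof of Theorem 2.** Suppose a functional differs by at least $2r$ between a law $P_*$ and every member of a family $\{P_v\}$. Let $L_v=dP_v/dP_*$ be the likelihood ratio of one observation. If, for independent draws $v,\tilde v$ from some prior,
$$\mathbb E_{v,\tilde v}\Big(\int L_vL_{\tilde v}\,dP_*\Big)^n\longrightarrow1,\tag{7}$$
then the mixture of the $P_v^n$ approaches $P_*^n$ in $\chi^2$ divergence. Every estimator then errs by at least $r$ with probability at least $1/2-o(1)$ under one of these laws.

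The term $n^{-1/2}$ follows by comparing two randomized experiments with Gaussian covariates, in which $Y_0\sim N(0,1)$ and $Y_1$ is $N(0,1)$ or $N(c_0n^{-1/2},1)$, independently of $X$. We now prove the other terms. Put $s_0=s-2$, and let $c_0>0$ be small depending on $\epsilon$.

*Part (i): construction.* Set
$$M=\big\lceil\{n/(c_0s_0\log p)\}^{1/2}\big\rceil,\qquad h=1/M,\qquad R=\lfloor p/(2Ms_0)\rfloor.$$
Each individual belongs to a uniformly chosen cell $(l,j)$, with stratum $l\le M$ and $j\le s_0$. The covariates are an intercept, the number $(l-\frac12)h$, the $M$ stratum indicators, and one block of $R$ coordinates for each cell. The block of the individual's own cell contains independent fair signs. All remaining coordinates are zero.

Let $J=(J_{lj})$ choose one coordinate in each block, independently and uniformly. Let $\varsigma$ be the chosen sign in the individual's own cell. Define the tent function
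$$T_l(u)=\tfrac12\big[\min\{u-(l-1)h,\ lh-u\}\big]_+.$$
With $U$ uniform on $(0,1)$ and independent of $(X,D)$, the law $P_J$ is
$$e_1(X)=\tfrac12(1+\sqrt h\,\varsigma),\qquad Y_0=U-(l-\tfrac12)h,\qquad Y_1=Y_0+T_l(U)\varsigma.$$
Overlap holds because $h\to0$. The map $U\mapsto Y_1$ has slopes in $[1/2,3/2]$, so
$$Q_1(u;x)=u-(l-\tfrac12)h+\sum_{i\le M}T_i(u)\sum_{j\le s_0}x_{i,j,J_{ij}}.$$
At most one tent is nonzero at any $u$. This function is therefore $s$-sparse, and $P_J\in\mathcal P_1$.

Let $P_*$ have the same law of $(\text{cell},D,Y)$, with the signs now fair and independent of these variables. Write $F_{l,\pm}$ for the distribution function of $Y_1$ under $P_J$, given stratum $l$ and $\varsigma=\pm1$. Under $P_*$ the propensity score is $1/2$, and $Y_1$ has conditional distribution function
$$\tfrac12(1+\sqrt h)F_{l,+}+\tfrac12(1-\sqrt h)F_{l,-}.$$
Its quantile function differs from $u-(l-\frac12)h$ only for $u\in((l-1)h,lh)$. Using the stratum indicators, it is $3$-sparse. Hence $P_*\in\mathcal P_1$.

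*Part (i): separation.* Direct calculation gives
$$F_{l,+}(0)=(l-1)h+h/3,\qquad F_{l,-}(0)=(l-1)h+2h/3.$$
Thus $F_1(0)=1/2$ under $P_J$, whereas $F_1(0)=1/2-h^{3/2}/6$ under $P_*$. All marginal densities are at most $2$, and at least $1/3$ on $[-1/4,1/4]$. The medians of $Y_1$ therefore differ by at least $h^{3/2}/12$, and the stated Lipschitz property holds. The law of $Y_0$ is unchanged.

*Part (i): indistinguishability.* We have $L_J=1+\varsigma\omega$, where $\omega=\mathbb E_{P_J}[\varsigma\mid\text{cell},D,Y]$ does not depend on $J$. Here $|\omega|\le1$, and $|\omega|=\sqrt h$ unless $D=1$ and $|Y|\le h/2$. That event has probability $h/2$ in every cell, so $\mathbb E[\omega^2\mid\text{cell}]\le2h$.

If $J$ and $\tilde J$ agree in $H$ cells, independence of distinct signs gives
$$\int L_JL_{\tilde J}\,dP_*\le1+2h^2H/s_0.$$
Since $H$ is binomial with parameters $Ms_0$ and $1/R$, the left side of (7) is at most
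$$\exp\big(Ms_0\,e^{2nh^2/s_0}/R\big)\le\exp\big(Cc_0^{-1}ns\,p^{2c_0-1}\big)\longrightarrow1.$$
As $h^{3/2}\asymp(s\log p/n)^{3/4}$, part (i) follows.

*Part (ii).* Let $X=(1,W)$ with $W\sim N(0,I_{p-1})$. Let $v$ have entries $s_0^{-1/2}$ on a uniformly chosen support of size $s_0$. Put $Z=v'W$ and $\gamma^2=c_0s_0\log p/n$. With $\xi\sim N(0,1)$ independent of $(X,D)$, define $P_v$ by
$$e_1(X)=\tfrac12(1+\gamma\sin Z),\qquad Y_0=\xi,\qquad Y_1=\gamma Z+\sqrt{1-\gamma^2}\,\xi.$$
Let $P_*$ have the same laws of $X$ and of $(D,Y)$, with the two independent. Under $P_v$, $Y_1$ is standard normal. Under $P_*$, it has density
$$\varphi(y)\big\{1+\gamma e^{-(1-\gamma^2)/2}\sin(\gamma y)\big\},$$
where $\varphi$ is the standard normal density. Both $F_1(0)$ and the median therefore differ by order $\gamma^2$. The last density lies between $\varphi/2$ and $3\varphi/2$. All these laws satisfy Condition 3 with $1/g(u)=\bar u\sqrt{\log(e/\bar u)}$, where $\bar u=\min(u,1-u)$.

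Let $P_\circ$ make $W$, $D$ and $Y$ independent, with $D$ fair and $Y$ standard normal. Then $|dP_*/dP_\circ-1|\le\gamma$. The likelihood ratio of a Gaussian pair with correlation $\gamma$ has second moment $(1-\gamma^2)^{-1}$ under independence. Symmetry under $(Z,Y)\mapsto(-Z,-Y)$ then gives
$$\int(dP_v/dP_\circ)^2\,dP_\circ\le\frac{1+\gamma^2}{1-\gamma^2}.$$
Consequently $\int(L_v-1)^2dP_*\le C\gamma^2$.

Under $P_*$, given $(D,Y)$, the variable $L_v-1$ is a centered function of $v'W$. Its Hermite expansion yields
$$\int L_vL_{\tilde v}\,dP_*\le1+C\gamma^2v'\tilde v=1+C\gamma^2H/s_0,$$
where $H$ is the size of the intersection of the two supports. The hypergeometric moment generating function is bounded by the binomial one. The left side of (7) is thus at most
$$\exp\{s^2p^{Cc_0}/(p-1)\}\longrightarrow1.\qquad∎$$

**Proof of Theorem 3.** The assumptions imply $\delta\to0$.

*Part (i).* By Lemma 1, it suffices to treat the empirical process of $\psi$. Fix $\sigma>0$ and choose an $L_2(P)$ net of $\{\psi_{d,y}\}$ of radius $\sigma$ and size $O(\sigma^{-2})$. By (6), replacing each index by its nearest net point changes the process, in expected supremum, by
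$$O\big(\sigma\sqrt{\log(C/\sigma)}\big)+o(1).$$
Dudley's entropy bound gives the same estimate for $\mathbb G_n$.

Products of two functions in the class also have polynomial covering numbers. Hence (6) shows that the empirical covariance converges uniformly to the covariance of $\mathbb G_n$. Given the data, $\mathbb G_n^*$ is Gaussian with this empirical covariance, so Dudley's bound gives the same estimate for it, in probability.

On the net, the dimension and the summands are bounded. The multivariate central limit theorem in the bounded Lipschitz metric is uniform over such distributions, and the two Gaussian covariance matrices differ by $o_p(1)$. Let $n\to\infty$ and then $\sigma\to0$.

*Part (ii).* Work on the events of Lemmas 2 and 4 for both arms. Let $\tilde\psi$ be $\psi^*$ with $\widehat w_d$ in place of $1/e_d$. Lemma 3(iii) at $k=0$ and (4) give
$$\sup_{d,y}\|\psi_{d,y}-\tilde\psi_{d,y}\|_{L_2(P)}\lesssim\delta^{2/3}.$$
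Let $\nu_d$ be the restriction of $\nu$ to arm $d$, and put
$$\sigma_d^2(x)=\iint\big\{F_d(y\wedge\tilde y\mid x)-F_d(y\mid x)F_d(\tilde y\mid x)\big\}\,d\nu_d(y)\,d\nu_d(\tilde y)\ge0.$$
Then
$$\operatorname{Var}\Big(\int\tilde\psi\,d\nu\Big)-\operatorname{Var}\Big(\int\psi^*d\nu\Big)=\sum_d\mathbb E\big[(e_d\widehat w_d^2-1/e_d)\sigma_d^2\big].$$
For either arm, Jensen's inequality and $(ew-1)^2/e\ge0$ imply
$$e\widehat w^2-1/e\le\frac2m\sum_t(ew_t-1)w_t.$$
The kernel defining $\sigma_d^2$ is within $O(\delta^{2/3})$ of $\phi_{\lfloor y\rfloor,\lfloor\tilde y\rfloor}$ in $L_1(P_X)$. By (3), the difference of the variances is at most $C\delta^{2/3}$.

*Part (iii).* Let $c_n(\cdot)$ be the quantile function of $\|\mathbb G_n\|_\infty$ given the first two folds. Fix a small $\zeta\in(0,\varepsilon/2)$. By part (i), $\hat c\ge c_n(1-\beta-\zeta)-\zeta$ with probability tending to one. Also,
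$$\mathbb P\Big\{\sqrt N\max_d\|\widehat F_d-F_d\|_\infty\le c_n(1-\beta-\zeta)+\zeta\Big\}\ge1-\beta-2\zeta-o(1).$$
Letting $\zeta\to0$ proves coverage of the distribution functions. On that event, $\widehat Q_d(\tau-t_n)\le Q_d(\tau)\le\widehat Q_d(\tau+t_n)$, which gives the QTE band. This inversion follows Chernozhukov, Fernández-Val, Melly and Wüthrich (2020). ∎

## C Proofs of the results in the supplementary materials

**Proof of Lemma 2.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). If a class of events has at most $\Pi$ traces on any $2m$ points, then with probability at least $1-2/n$ every event $E$ in it satisfies
$$|\mathbb P_m(E)-\mathbb P(E)|\le2\sqrt{\{\mathbb P(E)\vee\mathbb P_m(E)\}\log(4n\Pi)/m}.$$
For $\mathcal E$ we have $\log(4n\Pi)\lesssim V$. Thus, on an event $\Omega$ of that probability,
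$$|\mathbb P_m(E)-\mathbb P(E)|\lesssim\delta\sqrt{\mathbb P(E)}+\delta^2\qquad(E\in\mathcal E).\tag{8}$$
Part (i) follows.

For part (ii), put $\vartheta=(u-a)/(b-a)$ and $G_q(x)=\operatorname{med}(a,F(q(x)\mid x),b)$. Define
$$E_B=\{A=1,\ X\in B,\ q_a(X)<Y\le q_b(X)\},\qquad E_{q,B}=E_B\cap\{Y\le q(X)\}.$$
Then $\widehat\Gamma(q,B)=\mathbb P_m(E_{q,B})-\vartheta\,\mathbb P_m(E_B)$. By Conditions 1 and 2, its population counterpart is
$$\Gamma(q,B)=\mathbb E[e\,\mathbf 1_B(G_q-u)].$$

Suppose first that $\vartheta\le1/2$, so $\varrho=u-a$. Then
$$\mathbb P(E_{q,B})\le\varrho\mathbb P(B)+|\Gamma(q,B)|,\qquad \vartheta^2\mathbb P(E_B)\le\varrho\mathbb P(B).$$
Inequality (8) gives
$$|\widehat\Gamma(q,B)-\Gamma(q,B)|\lesssim\delta\Big\{\sqrt{\varrho\mathbb P(B)}+\sqrt{|\Gamma(q,B)|}+\delta\Big\}.\tag{9}$$
For $\vartheta>1/2$, the same argument with $E_B\setminus E_{q,B}$ and $1-\vartheta$ gives (9).

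By (8), the denominator in (1) is within constant factors of $\sqrt{\varrho\mathbb P(B)}+\delta$. Since $\Gamma(q_u,B)=0$, the criterion is $O(\delta)$ at $q_u$, and hence also at $\hat q_u$. Apply (9) at $\hat q_u$ and absorb the term $\delta\sqrt{|\Gamma|}$ into the left side. We obtain
$$|\Gamma(\hat q_u,B)|\lesssim\delta\sqrt{\varrho\mathbb P(B)}+\delta^2\qquad(B\in\mathcal B).$$

Take $B=\{\hat q_u>q_{u+t}\}$, which belongs to $\mathcal B$. On this set $G_{\hat q_u}\ge u+t$, so
$$\eta t\,\mathbb P(B)\lesssim\delta\sqrt{\varrho\mathbb P(B)}+\delta^2.$$
Solving for $\mathbb P(B)$ proves the first bound. The set $\{q_{u-t}>\hat q_u\}$ gives the second. ∎

**Proof of Lemma 3.** *Part (i).* The event $\{c_j^k(X)\le y\}\triangle\{q_{jh_k}(X)\le y\}$ belongs to $\mathcal E$, because $\mathcal Q$ contains the constants. By Step 1 it contains no first-fold observation, so it has probability $O(\delta^2)$. The summands at level $u$ in $\widehat F^{c^k}$ and $F^{(k)}$ can differ only on two such events. Averaging over $u$ proves the claim.

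*Part (ii).* Write $\mu(x)=F(y\mid x)$, $G_u=G_{\hat q_u}$ and $q_u^\circ=\operatorname{med}(q_a,\hat q_u,q_b)$. Then $G_u(x)=F(q_u^\circ(x)\mid x)$.

If $q_u^\circ(x)\le y$, then $G_u(x)\le\mu(x)$. Otherwise $G_u(x)\ge\mu(x)$. The indicators $\mathbf 1\{q_u^\circ(x)\le y\}$ and $\mathbf 1\{u\le\mu(x)\}$ can therefore differ only for $u$ in
$$\mathcal U(x)=\{u\in\mathcal U:|u-\mu(x)|\le|G_u(x)-u|\}.$$
It follows that
$$|\Delta_k(x)|\le h_*/2+h_*|\mathcal U(x)|.\tag{10}$$
At most $2t/h_*+1$ grid levels lie within distance $t$ of $\mu(x)$. Since $|G_u-u|\le h_k$, part (ii) follows.

*Part (iii).* Lemma 2(ii) and $|G_u-u|\le h_k$ imply
$$\mathbb P(|G_u-u|>t)\lesssim\delta^2h_k/t^2\qquad(t>0).\tag{11}$$
Fix $t\ge h_*$. Let $L(x)$ count the levels in $\mathcal U(x)$ at distance greater than $t$ from $\mu(x)$. The $j$th closest of these levels has distance at least $jh_*/2$. Therefore
$$\{h_*L(x)\}^2\le4h_*\sum_{u\in\mathcal U}|G_u(x)-u|\,\mathbf 1\{|G_u(x)-u|>t\}.$$
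By (11), the expectation of the right side is $O(\delta^2h_k/t)$. With (10), this gives
$$\|\Delta_k\|_2^2\lesssim t^2+\delta^2h_k/t.$$
Choose $t=(\delta^2h_k)^{1/3}$. This is admissible because $t\ge\delta\ge h_*$.

*Part (iv).* Call $u$ *interior* if $\varrho\ge C_0\delta^2\log n$, where $C_0$ is a sufficiently large constant. Write $\hat q_u(x)-q_u(x)=x'v$, with $v$ a $2s$-sparse vector. For $t\le\varrho/2$, Condition 3(ii) and Lemma 2(ii) give
$$\mathbb P\{|X'v|>Kg(u)t\}\lesssim\delta^2\varrho/t^2.$$
If $\|X'v\|_2>0$, Condition 3(i) and the Paley–Zygmund inequality give
$$\mathbb P\{|X'v|>\|X'v\|_2/2\}\ge c(K)>0.$$
For interior $u$, take $t=C_1\delta\sqrt\varrho$ with $C_1$ large, and then $C_0$ large enough that $t\le\varrho/2$. Comparing the two probabilities shows that
$$\|X'v\|_2\lesssim g(u)\delta\sqrt\varrho.$$

There are at most $n$ levels. By Condition 3(i) and a union bound, outside a set of $x$ of probability $O(n^{-2})$,
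$$|\hat q_u(x)-q_u(x)|\le C_2g(u)\delta\sqrt{\varrho\log n}\qquad\text{for all interior }u.$$
The constant $C_2$ does not depend on $C_0$. Put $t_u=KC_2\delta\sqrt{\varrho\log n}$, and enlarge $C_0$ so that $t_u\le\varrho/2$. Condition 3(ii) then places $\hat q_u(x)$ between $q_{u-t_u}(x)$ and $q_{u+t_u}(x)$. Thus $|G_u(x)-u|\le t_u$, and the interior levels contribute $O(\delta\sqrt{h_k\log n}+\delta^2)$ to (10).

The set $\mathcal U(x)$ meets at most three of the intervals $(a,b)$, and each contains $O(\log n)$ levels that are not interior. These levels contribute $O(\delta^2\log n)$. Outside the exceptional set we conclude that
$$|\Delta_k(x)|\lesssim\min\big\{h_k,\ \delta\sqrt{h_k\log n}+\delta^2\log n\big\}\lesssim\delta\sqrt{h_k\log n}.$$
By part (ii), the exceptional set adds only $O(h_k/n)$ to the $L_2$ norm. ∎

**Proof of Lemma 4.** Condition on the first fold, and let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations of the second fold. We have $|\lambda Z_t(f)|\le1/2$, so each $W_t(f,\lambda)$ is positive.

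Because $\eta\le e(x)\le1$, each of the three cases defining $w_t$ ensures
$$\{e(x)w_t(x)-1\}\,g_t(x,w_t(x))\le0\qquad\text{for all }x.$$
The increment of $\sum_{f,\lambda}\pi_fW_t(f,\lambda)$ is $\{A_tw_t(X_t)-1\}g_t(X_t,w_t(X_t))$. This sum is therefore a nonnegative supermartingale starting from at most one. By Markov's inequality, with probability at least $1-1/n$,
$$W_m(f,\lambda)\le n/\pi_f\qquad\text{for all }f,\lambda.\tag{12}$$

Put $\mu_t=\mathbb E_{t-1}Z_t(f)$ and $v_t=\mathbb E_{t-1}Z_t(f)^2$. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence
$$W_t(f,\lambda)^{-1}\exp\Big\{\sum_{i\le t}(\lambda\mu_i-2\lambda^2v_i)\Big\}$$
is also a nonnegative supermartingale starting from one. Mix these with the weights $\pi_f$ and apply Markov's inequality again. With probability at least $1-1/n$, every terminal value is at most $n/\pi_f$.

Multiply this bound by (12). Let $\bar\mu$ and $\bar v$ be the averages of $\mu_t$ and $v_t$, and let $\ell=\log(n/\pi_f)$. Since $\Lambda_f$ contains both signs,
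$$|\bar\mu|\le2|\lambda|\bar v+\frac{2\ell}{m|\lambda|}\qquad(\lambda\in\Lambda_f).$$
As $\bar v\le b_f^2/\eta^2$, the set $\Lambda_f$ contains a value within a factor two of $\min\{\eta/(2b_f),\sqrt{\ell/(m\bar v)}\}$. Choosing it yields
$$|\bar\mu|\lesssim\sqrt{\bar v\ell/m}+b_f\ell/m.$$

For $k\ge1$ we have $|\mathcal F_k|\le n e^{2^kV}$, so $\ell/m\lesssim\delta^2/h_k$. In this case
$$\bar\mu=\mathbb E[(e\widehat w-1)f],\qquad \bar v\le\|f\|_2^2/\eta^2,\qquad b_f=12h_k.$$
This proves (2). For $\mathcal F_0$, both $b_f$ and $\bar v$ are bounded and $\ell\lesssim\log n\le V$. This proves (3). ∎
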